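\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\begin{document}

\title{Qubits over pure-interference bosonic multiple access channels: a trichotomy at high photon number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent senders feed a lossless beamsplitter of transmissivity $\eta\in(0,1)$, each with $N$ photons per use on average, and a receiver holds one output. We study the rates at which they can send qubits without assistance. We prove that, as $N\to\infty$, the quantum capacity region divided by $\log N$ converges to the region $2d_1+d_2\leq1$, $d_1+2d_2\leq1$ if and only if $\eta$ is neither rational nor a quadratic irrational. For a quadratic irrational, either sender alone still attains the coefficient $1/2$, but the coefficient of the sum rate stays strictly below $2/3$. For a rational $\eta$, both constraints tighten by a constant factor, although the rates still grow logarithmically. In particular, the environment-assisted quantum capacity of a beamsplitter, with $N$ photons each for sender and helper, is $(1/2+o(1))\log N$ exactly when $\eta$ is irrational. The codes are superpositions of squeezed states that align at the unobserved port. The upper bounds hold for arbitrary encodings, entangled across channel uses or not, and they rest on sumset inequalities for the von Neumann entropy of optical modes.
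\end{abstract}

A beamsplitter with a sender at each input and a receiver at one output is the simplest optical network. Its Heisenberg-picture description is
\begin{align}
\hat c&=\sqrt{\eta}\,\hat a+\sqrt{1-\eta}\,\hat b,\nonumber\\
\hat e&=\sqrt{1-\eta}\,\hat a-\sqrt{\eta}\,\hat b,\label{eq:mac}
\end{align}
where the senders control $\hat a$ and $\hat b$, the receiver obtains $\hat c$, and $\hat e$ is lost. This is the pure-interference multiple access channel (MAC). Yen and Shapiro found its classical capacity region for coherent-state inputs \cite{YS05}. If each sender has a mean photon budget $N$, the best sum rate is
\[
g(N)\equiv(N+1)\log(N+1)-N\log N,
\]
which is $\log N+O(1)$ for large $N$. Wilde and Guha gave a sequential receiver that attains the Yen-Shapiro region for a range of parameters \cite{WG12}. Their construction uses the fact that coherent inputs produce pure outputs, and they point to mixed outputs as the obstacle to treating squeezed encodings.

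For quantum data, mixed outputs are the heart of the problem. The senders must transmit superpositions, and these in general become entangled with the lost mode. Since the senders control every input of the device, one may ask how much of this decoherence they can prevent. Yard, Hayden, and Devetak gave a regularized formula for the quantum capacity region of a finite-dimensional MAC \cite{YHD08}, but it requires an optimization over arbitrarily many channel uses.

Earlier work on (\ref{eq:mac}) has concentrated on the case in which the second sender has no data and only helps the first. This is known as passive environment assistance \cite{KMWY16}, and Ref.~\cite{OMW22} studies it for Gaussian devices. A helper who sends the vacuum leaves a capacity of at most $\max\{0,\log(\eta/(1-\eta))\}$ at every energy \cite{WPG07}. Lami \emph{et al.}\ showed that non-Gaussian helper states give positive capacity for every $\eta>0$ \cite{LPGH20}. Wang and Jiang obtained perfect transmission at suitable \emph{rational} transmissivities from infinite-energy Gottesman-Kitaev-Preskill states \cite{WJ24}, and Voss \emph{et al.}\ analyzed finite comb encodings whose rates approach the logarithm of the code dimension \cite{VLWJ26}. To our knowledge, the optimal growth of the rate with the photon number was not known, even for one sender.

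In this paper, we determine the quantum capacity region to leading order in $N$ for all but countably many $\eta$, and we identify the exceptions exactly. Outside them, one sender can transmit $\frac12\log N$ qubits per use, or both can transmit $\frac13\log N$ at once. The first rate is attainable precisely when $\eta$ is irrational, so that rational transmissivities are the worst ones by this measure. The second is attainable precisely when $\eta$ is not a root of a nonzero integer polynomial of degree at most two. In the exceptional cases we prove a strict loss, but we do not determine its size.

Several of our ideas come from classical information theory. Etkin and Ordentlich discovered that rational gains reduce the degrees of freedom of an interference channel, and they used sumset inequalities to prove it \cite{EO09} (see also Ref.~\cite{WSV15}). Xie and Ulukus used real interference alignment \cite{MOMK14} to find the secure degrees of freedom of the Gaussian wiretap MAC for almost all gains \cite{XU14,XU16}. Their two-sender region is the same quadrilateral as ours, and our two-sender code is a coherent version of their jamming scheme, in the spirit of Devetak's passage from private to quantum codes \cite{D05}. Our upper bounds start from a case of the generalized strong subadditivity of De Palma and Trevisan \cite{DT21}, with which we carry the sumset inequalities of Refs.~\cite{KM14,WSV15} over to optical modes. (Ref.~\cite{BGJ24} pursues related inequalities for qudits.) The bound for quadratic irrationals needs an additional argument, based on the monogamy of entanglement.

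The paper proceeds in the following order. Section~\ref{sec:not} fixes notation, and Section~\ref{sec:main} states the main theorem. Section~\ref{sec:scheme} converts codes for an idealized finite channel into finite-energy optical codes. Section~\ref{sec:codes} supplies the codes and proves the achievability claims. Sections~\ref{sec:ex} and~\ref{sec:conc} give examples and open questions. The appendices prove the upper bounds.

\section{Notation and Definitions}
\label{sec:not}

Logarithms are binary, and constants in $O(\cdot)$ may depend on $\eta$. We set
\[
\lambda\equiv(1-\eta)/\eta .
\]
Since $\mathbb{Q}(\lambda)=\mathbb{Q}(\eta)$, the numbers $1,\lambda,\lambda^2$ are linearly independent over $\mathbb{Q}$ exactly when $\eta$ is neither rational nor a quadratic irrational.

We write $H$ for the von Neumann or Shannon entropy, $H(A|B)\equiv H(AB)-H(B)$ for the conditional entropy, and $I(R\rangle C)\equiv-H(R|C)$ for the coherent information. A state of $n$ modes with at most $n\nu$ photons on average has entropy at most $ng(\nu)$. If $\frac12\Vert\rho-\sigma\Vert_1\leq\epsilon\leq1$, then \cite{W16}
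\begin{equation}
\vert I(R\rangle C)_\rho-I(R\rangle C)_\sigma\vert\leq2\epsilon\log\dim R+g(\epsilon).\label{eq:afw}
\end{equation}

An $(n,M_1,M_2,\epsilon)$ \emph{code} with budget $N$ consists of a product state $\rho^{R_1A^n}\otimes\rho^{R_2B^n}$ and a decoding channel $C^n\to\hat R_1\hat R_2$. The systems $R_i$ and $\hat R_i$ have dimension $M_i$, and each of $A^n$ and $B^n$ has at most $nN$ photons on average. After $n$ uses of (\ref{eq:mac}) and decoding, the state must be within $\epsilon$, in the distance $\frac12\Vert\cdot\Vert_1$, of a product of maximally entangled states on $R_1\hat R_1$ and $R_2\hat R_2$. There is no feedback and no shared entanglement.

A pair $(Q_1,Q_2)$ is \emph{achievable} if there are codes with $n\to\infty$, $\epsilon\to0$, and $\frac1n\log M_i\to Q_i$. The quantum capacity region $\mathcal{Q}(\eta,N)$ is the closure of the set of achievable pairs. It is convex by time-sharing. Its largest value of $Q_1$, denoted $Q_{\mathrm{env}}(\eta,N)$, is the passive environment-assisted quantum capacity when sender and helper both have budget $N$.

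We use the following coding theorem. Send halves of two pure states, with references $R_1$ and $R_2$, through a finite-dimensional MAC. Then the pair
\begin{equation}
\big([I(R_1\rangle C)]_+,\ [I(R_2\rangle C)]_+\big)\label{eq:yhd}
\end{equation}
lies in the quantum capacity region of that MAC, where $[x]_+\equiv\max\{x,0\}$. This follows from Ref.~\cite{YHD08} if both entries are positive and from the single-sender theorem \cite{D05} otherwise.

\section{Quantum capacity region at high photon number}
\label{sec:main}

Let
\[
\mathcal{D}\equiv\{(d_1,d_2)\in[0,\infty)^2:2d_1+d_2\leq1,\ d_1+2d_2\leq1\}.
\]
Its vertices are $(0,0)$, $(\frac12,0)$, $(\frac13,\frac13)$, and $(0,\frac12)$.

\begin{theorem}
\label{thm:main}Fix $\eta\in(0,1)$. For every $N$, all pairs in $\mathcal{Q}(\eta,N)$ satisfy
\begin{align}
2Q_1+Q_2&\leq g(N)-\log(1-\eta),\nonumber\\
Q_1+2Q_2&\leq g(N)-\log\eta.\label{eq:outer}
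\end{align}
As $N\to\infty$, the following statements hold.
\begin{enumerate}
\item If $\eta$ is neither rational nor a quadratic irrational, the Hausdorff distance between $\mathcal{Q}(\eta,N)$ and $(\log N)\mathcal{D}$ is $o(\log N)$. For almost every $\eta$, it is $O(\log\log N)$.

\item If $\eta$ is a quadratic irrational, either sender alone can achieve the rate $(\frac12-o(1))\log N$. However, there is a $\delta=\delta(\eta)>0$ such that all pairs in $\mathcal{Q}(\eta,N)$ satisfy
\[
Q_1+Q_2\leq(\tfrac23-\delta)\log N+O(1).
\]

\item If $\eta$ is rational, either sender alone can achieve the rate $\frac1{30}\log N$ for large $N$. However, there is a $\delta=\delta(\eta)>0$ such that all pairs in $\mathcal{Q}(\eta,N)$ satisfy
\[
\max\{2Q_1+Q_2,Q_1+2Q_2\}\leq(1-\delta)\log N+O(1).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:codes} proves the lower bounds, and Appendix~\ref{sec:converse} proves the upper bounds. Exchanging the senders replaces $\eta$ by $1-\eta$ and preserves the three cases, so we need only prove one statement from each symmetric pair. Maximizing $Q_1$ gives the following consequence.

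\begin{corollary}
For every $\eta\in(0,1)$, $Q_{\mathrm{env}}(\eta,N)=\Theta(\log N)$ as $N\to\infty$. The ratio $Q_{\mathrm{env}}(\eta,N)/\log N$ tends to $1/2$ if $\eta$ is irrational, and its limit superior is strictly less than $1/2$ if $\eta$ is rational.
\end{corollary}

\section{General scheme for finite position alphabets}
\label{sec:scheme}

For finite sets $\mathcal{X},\mathcal{Y}\subset\mathbb{R}$, let $\mathcal{C}\equiv\mathcal{X}-\lambda\mathcal{Y}$ and $\mathcal{E}\equiv\mathcal{X}+\mathcal{Y}$. The \emph{ideal channel} on these alphabets is the isometry
\begin{equation}
W:\ket{x}\ket{y}\mapsto\ket{x-\lambda y}^C\ket{x+y}^E,\label{eq:ideal}
\end{equation}
where distinct real numbers label orthonormal vectors. We say that it \emph{yields} $(I_1,I_2)$ if some product of pure input states with references $R_1,R_2$ gives $I(R_i\rangle C)\geq I_i$ for $i=1,2$. Our first lemma bounds the photon cost of imitating $W$.

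\begin{lemma}
\label{lem:optical}Suppose that $\mathcal{X},\mathcal{Y}\subset[-w,w]$, and that distinct elements of $\mathcal{C}$, and likewise of $\mathcal{E}$, differ by at least $\mu\in(0,w]$. Put $L\equiv w/\mu$. If the ideal channel yields $(I_1,I_2)$, then
\[
([I_1-1]_+,[I_2-1]_+)\in\mathcal{Q}(\eta,N)
\]
whenever $N\geq K_0L\log(2L)$, where $K_0$ depends only on $\eta$.
\end{lemma}

\begin{proof}
We describe the signal states, then bound the approximation error and the photon number.

\textbf{Signal States.} Let $\ket{q;\sigma}$ be the squeezed state with position wave function proportional to $\exp(-(q'-q)^2/2\sigma^2)$. Set $\ell\equiv\ell_0+\log L$ for a large absolute constant $\ell_0$, and put
\[
\tau\equiv\sqrt{\ell/(w\mu)},\qquad\sigma\equiv\tau\mu\min\{1,\lambda^{-1/2}\}/\ell .
\]
Define four linear maps by
\begin{align*}
T_A\ket{x}&=\ket{\tau x/\sqrt{1-\eta};\sigma},&
T_C\ket{c}&=\ket{\tau c/\sqrt{\lambda};\sigma},\\
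T_B\ket{y}&=\ket{-\tau y/\sqrt{\eta};\sigma},&
T_E\ket{e}&=\ket{\tau e;\sigma}.
\end{align*}
The unitary $U$ of (\ref{eq:mac}) acts on two-mode wave functions by an orthogonal change of position coordinates. This preserves the shape of an isotropic Gaussian, and so we have exactly
\begin{equation}
U(T_A\otimes T_B)=(T_C\otimes T_E)W.\label{eq:intertwine}
\end{equation}

\textbf{Error Analysis.} The sets $\mathcal{X}$ and $\mathcal{Y}$ are $\mu$-separated, because translates of them lie in $\mathcal{E}$. Thus the centers in each of the four families are at least $\ell\sigma$ apart. Two states whose centers are a distance $d$ apart have overlap $e^{-d^2/4\sigma^2}$. Summing rows of the Gram matrix gives, for each map,
\[
\Vert T^\dagger T-I\Vert\leq2\sum_{j\geq1}e^{-j^2\ell^2/4}=O(e^{-\ell^2/4}).
\]
Hence the isometries $V\equiv T(T^\dagger T)^{-1/2}$ satisfy (\ref{eq:intertwine}) up to an error $O(e^{-\ell^2/4})$ in operator norm.

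The senders encode with $V_A$ and $V_B$. We may take the references to have dimension at most $\max\{|\mathcal{X}|,|\mathcal{Y}|\}\leq3L$. By (\ref{eq:afw}), the actual coherent informations are at least $I_i-1$ if $\ell_0$ is large enough.

\textbf{Photon Number.} Consider two signal states whose centers have distance $d$ and midpoint $\bar q$. The matrix element of $\hat q^2+\hat p^2=2\hat a^\dagger\hat a+1$ between them is
\[
\Big(\bar q^2+\frac{\sigma^2}{2}+\frac{1}{2\sigma^2}-\frac{d^2}{4\sigma^4}\Big)e^{-d^2/4\sigma^2}.
\]
The absolute row sums of this matrix are $O(\tau^2w^2+\sigma^2+\sigma^{-2})=O(\ell L)$. Since $T^\dagger T\geq I/2$, every state in the range of $V_A$ or $V_B$ has mean photon number $O(\ell L)$.

Restricted to these ranges, the channel is a finite-dimensional MAC by (\ref{eq:intertwine}), and every block code for it meets the budget. The claim now follows from (\ref{eq:yhd}).
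\end{proof}

The separation $\mu$ can be tiny when $\lambda$ is very close to a rational or quadratic number. We remove this dependence by packing many copies of the ideal channel into one mode. The cost is then governed by the number of differences, however small they are.

\begin{lemma}
\label{lem:multiplex}Fix alphabets for which $\mathcal{C}-\mathcal{C}$ and $\mathcal{E}-\mathcal{E}$ each have at most $\Gamma\geq2$ elements. If the ideal channel yields $(I_1,I_2)$ with $I_1,I_2\geq0$, then $\mathcal{Q}(\eta,N)$ contains a pair
\[
(1-o(1))\,\frac{\log N}{\log\Gamma}\,(I_1,I_2)\qquad(N\to\infty).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on the alphabets. Let $\kappa>0$ be a lower bound on the absolute values of the nonzero elements of the two difference sets. Choose $\theta$ uniformly from $[0,1]^r$, and let $\mu\equiv\kappa\Gamma^{-r}/5$.

A nonzero vector $z$ in $(\mathcal{C}-\mathcal{C})^r\cup(\mathcal{E}-\mathcal{E})^r$ has a coordinate with $|z_i|\geq\kappa$. Conditioning on the other coordinates of $\theta$ shows that
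\[
\Pr\{|\theta\cdot z|<\mu\}\leq2\mu/\kappa .
\]
There are at most $2\Gamma^r$ such vectors, so some $\theta$ has $|\theta\cdot z|\geq\mu$ for all of them.

The linear map $z\mapsto\theta\cdot z$ is then injective on each of $\mathcal{X}^r$, $\mathcal{Y}^r$, $\mathcal{C}^r$, and $\mathcal{E}^r$. Consequently, the ideal channel on the alphabets $\theta\cdot\mathcal{X}^r$ and $\theta\cdot\mathcal{Y}^r$ is a relabeling of $W^{\otimes r}$, and it yields $(rI_1,rI_2)$. Lemma~\ref{lem:optical} applies with $w=O(r)$ and requires $O(r^2\Gamma^r)$ photons. We can thus take $r=(\log N-O(\log\log N))/\log\Gamma$.
\end{proof}

\section{Explicit codes for the pure-interference bosonic multiple access channel}
\label{sec:codes}

We now prove the lower bounds in Theorem~\ref{thm:main}. Write $[m]\equiv\{0,\ldots,m-1\}$.

\textbf{One Sender and a Helper.} We use finite combs, as in Ref.~\cite{VLWJ26}. Sender~1 inputs half of a maximally entangled state on $\mathcal{X}$, and Sender~2 inputs the uniform superposition over $\mathcal{Y}$. In the output of (\ref{eq:ideal}), any two of the three labels $x$, $x-\lambda y$, and $x+y$ determine the third. The states of $C$ and $E$ are therefore diagonal, and
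\begin{equation}
I(R_1\rangle C)=H(\mathsf{x}-\lambda\mathsf{y})-H(\mathsf{x}+\mathsf{y}),\label{eq:helper}
\end{equation}
where $\mathsf{x}$ and $\mathsf{y}$ are independent and uniform on the alphabets.

Let $\lambda$ be irrational and $\mathcal{X}=\mathcal{Y}=[m]$. The $m^2$ values of $x-\lambda y$ are distinct, while $x+y$ takes fewer than $2m$ values. So (\ref{eq:helper}) is at least $\log m-1$, and we can take $\Gamma=4m^2$. Lemma~\ref{lem:multiplex} gives
\begin{equation}
\liminf_{N\to\infty}\frac{Q_{\mathrm{env}}(\eta,N)}{\log N}\geq\frac{\log m-1}{2\log m+2}.\label{eq:half}
\end{equation}
Letting $m\to\infty$ gives the vertex $(\frac12,0)$ for every irrational $\eta$.

For any $\lambda\neq1$, the alphabets $\mathcal{X}=\mathcal{Y}=\{0,1\}$ make (\ref{eq:helper}) equal to $1/2$, with $\Gamma=9$. For $\lambda=1$, the alphabets $\mathcal{X}=\mathcal{Y}=\{0,1,3\}$ make it equal to $(2-\log3)/3$, with $\Gamma=13$. In both cases the ratio to $\log\Gamma$ exceeds $1/30$. This proves the lower bound in Part~3.

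\textbf{Two Senders.} Suppose that $1,\lambda,\lambda^2$ are linearly independent over $\mathbb{Q}$, and let $\mathcal{X}=\mathcal{Y}=[m]+\lambda[m]$. The senders encode $m$-dimensional systems by
\[
\ket{j}\mapsto\frac{1}{\sqrt m}\sum_{u\in[m]}\ket{j+\lambda u},\quad
\ket{k}\mapsto\frac{1}{\sqrt m}\sum_{v\in[m]}\ket{v+\lambda k},
\]
respectively. The ideal channel outputs
\[
\frac1m\sum_{u,v}\ket{j+\lambda(u-v)-\lambda^2k}^C\ket{(j+v)+\lambda(k+u)}^E .
\]
At the lost port, each sender's comb masks the other sender's data. At the receiver, the two combs occupy the same coefficient and leave both data labels exposed.

\textbf{Decoding.} The label of $C$ determines $(j,u-v,k)$. The receiver can therefore map it isometrically to three registers holding $j$, $k$, and $(k+u)-(j+v)$. The state becomes
\[
\ket{j}^{\hat R_1}\ket{k}^{\hat R_2}\otimes J(\ket{\psi_j}\ket{\psi_k}),
\]
where $\ket{\psi_j}\equiv m^{-1/2}\sum_{v\in[m]}\ket{j+v}$ and $J$ is the fixed isometry $\ket{i}\ket{i'}\mapsto\ket{i'-i}\ket{i+\lambda i'}^E$. Once the receiver discards the third register, the MAC has become two separate dephasing channels. With maximally entangled inputs, each has coherent information $\log m-H(\bar\psi)$, where $\bar\psi\equiv\frac1m\sum_j\ket{\psi_j}\bra{\psi_j}$.

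To bound $H(\bar\psi)$, measure in the Fourier basis of $\mathbb{Z}_{2m}$. The states $\psi_j$ are shifts of each other, so they give the same distribution $p(t)$ on $-m<t\leq m$. For $t\neq0$,
\[
p(t)\leq\frac{1}{2m^2\sin^2(\pi t/2m)}\leq\frac{1}{2t^2}.
\]
Since $\sum_{t\geq1}t^{-2}\log(2t^2)$ converges, $H(\bar\psi)\leq H(p)\leq c_0$ for an absolute constant $c_0$.

The ideal channel thus yields $(\log m-c_0,\log m-c_0)$, and we can take $\Gamma=16m^3$. Lemma~\ref{lem:multiplex} and the limit $m\to\infty$ give the vertex $(\frac13,\frac13)$. Time-sharing among the vertices, together with (\ref{eq:outer}), proves the first claim of Part~1.

\textbf{Almost Every Transmissivity.} Baker proved the following \cite{B66}. If $f$ is positive and decreasing with $\sum_t f(t)<\infty$, then for almost every real $\lambda$ and each $d\geq1$, only finitely many integer polynomials $P$ of degree $d$ satisfy $|P(\lambda)|<f(t_P)^d$. Here $t_P$ is the largest absolute value of a coefficient.

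Take $f(t)=1/(t\log^2(t+1))$, and discard the null set of algebraic $\lambda$. In the two codes above, differences of output labels are values of integer polynomials with $t_P\leq2m$ and degree at most $d=1$ and $d=2$, respectively. So Lemma~\ref{lem:optical} applies directly, with $L=O(m^{d+1}\log^{2d}m)$. A budget of $N$ then allows
\[
\log m=\frac{\log N}{d+1}-O(\log\log N).
\]
The correspondence between $\eta$ and $\lambda$ preserves null sets, and the second claim of Part~1 follows.

\section{Examples}
\label{sec:ex}

The transmissivities $\eta=1/2$ and $\eta=4/5$ considered in Ref.~\cite{WG12} fall under Part~3 of Theorem~\ref{thm:main}. At large enough $N$, each has a smaller environment-assisted capacity than any given beamsplitter of irrational transmissivity, even one that passes almost none of the first sender's light.

The loss is not uniform over the rationals. If $\lambda=k/l$ in lowest terms and $m=\max\{k,l\}$, then $x-\lambda y$ is still injective on $[m]^2$. So (\ref{eq:half}) holds for this $m$, and the coefficient approaches $1/2$ as the denominator of $\eta$ grows.

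The value $\eta=2^{-1/2}$ falls under Part~2, while $\eta=2^{-1/3}$ and $\eta=1/\pi$ fall under Part~1. These three channels have the same leading-order capacity for one sender, but the first has a strictly smaller leading-order sum capacity.

All of these comparisons fix $\eta$ before taking $N\to\infty$. They also depend on the absence of further loss. If a pure-loss channel of fixed transmissivity less than one follows the beamsplitter, its finite quantum capacity \cite{WPG07} bounds the sum rate.

\section{Conclusion}
\label{sec:conc}

For equal photon budgets and every transmissivity that is neither rational nor quadratic, we have found the quantum capacity region of the pure-interference MAC to leading order. Its sum rate is then asymptotically two thirds of the classical one. We have also shown that every rational or quadratic transmissivity falls short of this region.

Several questions remain. We do not know the exact coefficient of $\log N$ at any rational $\eta$, or that of the sum rate at any quadratic one. The balanced beamsplitter is a natural first case, since (\ref{eq:helper}) links it to the comparison of sums with differences in additive combinatorics. Budgets that grow at different speeds and networks with more senders are open as well. Finally, our receiver must resolve squeezed-state labels coherently, and we have not given an optical circuit for it. Finding one would be the counterpart, for quantum data, of the program of Ref.~\cite{WG12}.

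\appendices

\section{Useful lemmas}
\label{sec:lemmas}

Consider finitely many $n$-mode systems $A_1,A_2,\ldots$ in a product state of finite mean photon number. The state within each $A_i$ is arbitrary. A \emph{form} is a nonzero real combination $U=\sum_iu_iA_i$, and we give forms the Euclidean inner product of their coefficient vectors.

A form $U$ specifies the $n$ modes with annihilation operators $|U|^{-1}\sum_iu_i\hat a_{i,j}$, $j=1,\ldots,n$. Orthogonal forms specify different outputs of an interferometer. A subspace $\mathsf{S}$ of coefficient vectors thus specifies a subsystem of $n\dim\mathsf{S}$ modes, with finite entropy $H(\mathsf{S})$. For linearly independent forms, define
\begin{multline*}
h(U_1,\ldots,U_k)\equiv\tfrac1nH(\mathrm{span}\{U_1,\ldots,U_k\})\\
+\log\det\big(\langle U_i,U_j\rangle\big)_{ij}.
\end{multline*}
Two properties are immediate. First, applying an invertible matrix $T$ to the list of forms adds $2\log|\det T|$ to $h$. Second, $h$ is additive over \emph{disjoint} forms, by which we mean forms that have no system $A_i$ in common.

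For $V\notin\mathsf{S}$, choose a basis $U_1,\ldots,U_k$ of $\mathsf{S}$ and put
\[
h(V|\mathsf{S})\equiv h(V,U_1,\ldots,U_k)-h(U_1,\ldots,U_k).
\]
If $P$ is the component of $V$ orthogonal to $\mathsf{S}$, then
\begin{equation}
h(V|\mathsf{S})=\tfrac1nH(P|\mathsf{S})+\log|P|^2.\label{eq:cond}
\end{equation}

The next lemma is an instance of the generalized strong subadditivity of Ref.~\cite{DT21}. We include a direct proof.

\begin{lemma}
[Conditioning]\label{lem:cond}If $\mathsf{S}\subset\mathsf{S}'$ and $V\notin\mathsf{S}'$, then $h(V|\mathsf{S}')\leq h(V|\mathsf{S})$. In particular, $h(U,V)\leq h(U)+h(V)$ for linearly independent forms $U$ and $V$.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the components of $V$ orthogonal to $\mathsf{S}$ and $\mathsf{S}'$. Displace the modes of $P'$ by a random $z\in\mathbb{C}^n$ with independent, centered, isotropic Gaussian entries, $\mathbb{E}|z_j|^2=t$. This leaves the modes of $\mathsf{S}'$ unchanged. Since $\langle P,P'\rangle=|P'|^2$, it displaces the modes of $P$ by $\gamma z$, where $\gamma\equiv|P'|/|P|$.

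Write $H_t$ for entropies of the state averaged over $z$. The system spanned by $V$ and $\mathsf{S}$ is a subsystem of the one spanned by $V$ and $\mathsf{S}'$, so it carries no more Holevo information about $z$. Displacements preserve entropy, and hence
\[
H_t(P|\mathsf{S})-H(P|\mathsf{S})\leq H_t(P'|\mathsf{S}')-H(P'|\mathsf{S}').
\]
If $P'$ initially has $n\nu$ photons on average, subadditivity gives $H_t(P'|\mathsf{S}')\leq ng(\nu+t)$.

For $\gamma^2t\geq1$, the noise on $P$ is equivalent to a heterodyne measurement followed by the preparation of a thermal state with $\gamma^2t-1$ photons per mode, displaced to the outcome. The state of $P$ and $\mathsf{S}$ is then a mixture of product states whose first factor has entropy $ng(\gamma^2t-1)$. Concavity of the conditional entropy gives $H_t(P|\mathsf{S})\geq ng(\gamma^2t-1)$.

As $t\to\infty$, the difference $g(\nu+t)-g(\gamma^2t-1)$ tends to $-\log\gamma^2$. Thus $H(P'|\mathsf{S}')-H(P|\mathsf{S})\leq-n\log\gamma^2$, which is the claim by (\ref{eq:cond}).
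\end{proof}

The classical proofs of the following inequalities \cite{KM14,WSV15} now apply.

\begin{lemma}
[Sumset inequalities]For pairwise disjoint forms $U,V,W$ and real numbers $r,t$,
\begin{align}
h(U)&\leq h(U+V),\label{eq:mono}\\
h(U+V+W)+h(V)&\leq h(U+V)+h(V+W),\label{eq:sub}
\end{align}
and
\begin{multline}
h(U+(r+t)V)+h(W)\\
\leq h(U+rV+tW)+h(V-W).\label{eq:split}
\end{multline}
\end{lemma}

\begin{proof}
Each inequality is an application of Lemma~\ref{lem:cond}. For (\ref{eq:mono}), note that $h(U)=h(U+V|V)$.

For (\ref{eq:sub}), use $h(U|U+V,W)\leq h(U|U+V+W)$. The left side equals $h(U)+h(V)-h(U+V)$, and the right side equals $h(U)+h(V+W)-h(U+V+W)$.

For (\ref{eq:split}), put $F\equiv U+rV+tW$ and $F'\equiv U+(r+t)V$. Since $F'=F+t(V-W)$, we have $h(V|F,V-W)\leq h(V|F')$. The right side equals $h(U)+h(V)-h(F')$. The list $(V,V-W,F)$ arises from $(V,W,U)$ by a matrix of determinant $-1$. So the left side is at least
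\[
h(U)+h(V)+h(W)-h(F)-h(V-W).
\]
Comparing the two expressions gives the result.
\end{proof}

We may always adjoin further systems in the same states as the given ones, and primes will denote disjoint copies of a form. Define
\[
\varphi_Z(r)\equiv h(Z+rZ')-h(Z)\geq0.
\]

\begin{lemma}
[Rational dilations]\label{lem:dilate}For each $r\in\mathbb{Q}$ there is a constant $K_r\geq1$, independent of $n$, of the states, and of the form $Z$, such that
\[
\varphi_Z(r)\leq K_r(\varphi_Z(1)+1).
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_Z$, and note that $\varphi(0)=0$. For nonzero real $r$ and $t$ we claim that
\begin{align*}
\varphi(-1)&\leq2\varphi(1),\\
\varphi(r+t)&\leq\varphi(r)+\varphi(t)+\varphi(-1),\\
\varphi(rt)&\leq\varphi(r)+\varphi(t),\\
\varphi(1/r)&=\varphi(r)-2\log|r|.
\end{align*}
The first line is (\ref{eq:split}) for $(U,V,W)=(Z,-Z',Z'')$ with coefficients $0$ and $1$. For the second, apply (\ref{eq:split}) to $(Z,Z',Z'')$, and then bound $h(Z+rZ'+tZ'')$ by (\ref{eq:sub}) with $V=Z$. For the third, (\ref{eq:mono}) gives $h(Z+rtZ'')\leq h(Z+rZ'+rtZ'')$, and we apply (\ref{eq:sub}) with $V=rZ'$. The fourth follows by scaling and exchanging the copies.

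Therefore the set of real $r$ for which a constant $K_r$ exists contains $0$ and $\pm1$, and it is closed under sums, products, and reciprocals. It contains $\mathbb{Q}$.
\end{proof}

\section{Proof of the upper bounds in the main theorem}
\label{sec:converse}

\textbf{Setup.} First let the inputs $A$ and $B$ be $n$-mode systems in any product state, with $n\nu_1$ and $n\nu_2$ photons on average. Let $s_A,s_B,s_C,s_E$ be the entropies of the inputs and outputs, divided by $n$. Displacing the inputs to have zero mean changes no entropy and does not increase their photon numbers. Hence
\begin{equation}
s_C\leq g(\eta\nu_1+(1-\eta)\nu_2).\label{eq:maxent}
\end{equation}
Introduce the forms $X\equiv\sqrt{1-\eta}\,A$ and $Y\equiv-\sqrt{\eta}\,B$. The outputs are the orthogonal unit forms
\[
E=X+Y,\qquad C=\lambda^{-1/2}(X-\lambda Y).
\]
By (\ref{eq:mono}), the quantities
\begin{align*}
\Delta_1&\equiv h(E)-h(X)=s_E-s_A-\log(1-\eta),\\
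\Delta_2&\equiv h(E)-h(Y)=s_E-s_B-\log\eta
\end{align*}
are nonnegative. They will measure the slack in (\ref{eq:outer}). We next show that, for exceptional $\eta$, small slack limits $s_C$. All constants below depend on $\eta$ alone.

\textbf{Rational Transmissivity.} We claim that for rational $\eta$ there is a $K>0$ such that
\begin{equation}
s_C-s_E\leq\tfrac14g(\nu_2)+K\Delta_1+O(1).\label{eq:rational}
\end{equation}
We use repeated doubling, as in the proof of the asymmetric Balog-Szemer\'edi-Gowers theorem \cite{TV06}. Let $Z_j$ be the sum of $2^j$ disjoint copies of $Y$. Iterating (\ref{eq:sub}) with $V=X$ gives
\[
h(X+Z_j)\leq h(X)+2^j\Delta_1\leq s_E+2^j\Delta_1.
\]
Let $K_*\equiv K_{-\lambda}$ be the constant from Lemma~\ref{lem:dilate}. Then
\begin{align*}
s_C+\log\lambda&=h(X-\lambda Y)\\
&\leq h(X+Z_j-\lambda Z_j')\\
&\leq h(X+Z_j)+\varphi_{Z_j}(-\lambda)\\
&\leq s_E+2^j\Delta_1+K_*\big(h(Z_{j+1})-h(Z_j)+1\big).
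\end{align*}
The first inequality is (\ref{eq:mono}), and the second is (\ref{eq:sub}) with $V=Z_j$. The third uses Lemma~\ref{lem:dilate} and the identity $\varphi_{Z_j}(1)=h(Z_{j+1})-h(Z_j)$.

Average over $j=0,\ldots,k-1$ with $k\equiv\lceil4K_*\rceil$, so that the differences telescope. After centering, the modes of $Z_k$ have the same mean photon number as the centered input $B$. Thus $h(Z_k)\leq g(\nu_2)+k+\log\eta$, while $h(Z_0)\geq\log\eta$. This proves (\ref{eq:rational}) with $K=2^k$.

\textbf{Quadratic Transmissivity.} Put $\Delta\equiv\Delta_1+\Delta_2$. We claim that for a quadratic irrational $\eta$ there is a $K>0$ such that
\begin{equation}
s_C\leq2s_E+K\Delta+O(1).\label{eq:quadratic}
\end{equation}
Three applications of (\ref{eq:sub}) give
\begin{align*}
\varphi_E(1)&\leq[h(E+X')-h(E)]+[h(E+Y')-h(E)]\\
&\leq[h(Y+X')-h(Y)]+[h(X+Y')-h(X)]=\Delta.
\end{align*}
For any rationals $r$ and $t$, it follows from (\ref{eq:mono}), (\ref{eq:sub}), and Lemma~\ref{lem:dilate}, in this order, that
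\begin{align}
h(Y+rX'+tY')&\leq h(E+rE'+tE'')\nonumber\\
&\leq s_E+\varphi_E(r)+\varphi_E(t)\nonumber\\
&\leq s_E+(K_r+K_t)(\Delta+1).\label{eq:ratform}
\end{align}

We now construct two separate systems that are each a noisy version of the receiver's output. The form $G\equiv Y-\eta E$ is orthogonal to $E$, so it is a multiple of $C$. Its squared length is $\eta(1-\eta)$. Because $\eta^2\in\mathbb{Q}+\mathbb{Q}\eta$, there are rationals $r_0,t_0$ with
\[
r_0(1-\eta)+t_0\eta=-\eta(1-\eta).
\]
Using the same two copies $X'$ and $Y'$ in both forms, define
\[
F_1\equiv G+X'+Y',\qquad F_2\equiv G+r_0X'+t_0Y'.
\]
Since $|X'|^2=1-\eta$ and $|Y'|^2=\eta$, we have $\langle F_1,F_2\rangle=0$. Both forms are also orthogonal to $E$. So $E$, $F_1$, and $F_2$ are three separate subsystems. Weak monotonicity of the von Neumann entropy, together with (\ref{eq:cond}) and $|E|=1$, gives
\begin{equation}
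h(E|F_1)+h(E|F_2)\geq0.\label{eq:monogamy}
\end{equation}
Each form $F_i+\eta E$ is of the type bounded in (\ref{eq:ratform}). By Lemma~\ref{lem:cond}, for a suitable $K$,
\[
h(E,F_i)=h(E,F_i+\eta E)\leq2s_E+K(\Delta+1).
\]
On the other hand, (\ref{eq:mono}) gives
\[
h(F_i)\geq h(G)=s_C+\log(\eta(1-\eta)).
\]
Substituting these two bounds into (\ref{eq:monogamy}) proves (\ref{eq:quadratic}).

\textbf{From Entropies to Rates.} Consider an $(n,M_1,M_2,\epsilon)$ code with budget $N$ and $\epsilon<1/2$, and put
\[
q_i\equiv\frac{(1-2\epsilon)\log M_i-2}{n}\geq-2.
\]
Decompose the states of $R_1A^n$ and $R_2B^n$ separately into their eigenvectors. Every component of positive weight has finite mean photon number, so the inequalities above apply to each pair of components. A bar will denote the average over these pairs.

By (\ref{eq:afw}) and data processing, $nq_1\leq I(R_1\rangle A^n)$, $nq_2\leq I(R_2\rangle B^n)$, and $n(q_1+q_2)\leq I(R_1R_2\rangle C^n)$. For a pair of pure components, these coherent informations equal $ns_A$, $ns_B$, and $n(s_C-s_E)$. Convexity of the coherent information in the joint state gives
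\begin{equation}
q_1\leq\bar s_A,\quad q_2\leq\bar s_B,\quad q_1+q_2\leq\bar s_C-\bar s_E.\label{eq:rates}
\end{equation}
Also $\bar s_C\leq g(N)$, by (\ref{eq:maxent}) and concavity of $g$. Adding the last inequality of (\ref{eq:rates}) to each of the first two, we obtain
\begin{align}
2q_1+q_2&\leq g(N)-\log(1-\eta)-\bar\Delta_1,\label{eq:slack1}\\
q_1+2q_2&\leq g(N)-\log\eta-\bar\Delta_2.\label{eq:slack2}
\end{align}
Along a sequence of codes achieving $(Q_1,Q_2)$ we have $q_i\to Q_i$. Since $\bar\Delta_i\geq0$, this proves (\ref{eq:outer}).

For rational $\eta$, average (\ref{eq:rational}) and use (\ref{eq:rates}) to get
\begin{align*}
2q_1+q_2&\leq2(\bar s_C-\bar s_E)+2\\
&\leq\tfrac12g(N)+2K\bar\Delta_1+O(1).
\end{align*}
Adding $2K$ times (\ref{eq:slack1}) eliminates $\bar\Delta_1$. In the limit,
\[
2Q_1+Q_2\leq\Big(1-\frac{1}{4K+2}\Big)g(N)+O(1).
\]
Together with the symmetric bound, this proves Part~3.

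For a quadratic irrational $\eta$, the sum of (\ref{eq:slack1}) and (\ref{eq:slack2}) is
\[
3(q_1+q_2)\leq2g(N)-\bar\Delta+O(1),
\]
while (\ref{eq:rates}) and the average of (\ref{eq:quadratic}) give
\[
2(q_1+q_2)\leq g(N)+K\bar\Delta+O(1).
\]
Eliminating $\bar\Delta$ and passing to the limit, we find
\[
Q_1+Q_2\leq\Big(\frac23-\frac{1}{9K+6}\Big)g(N)+O(1).
\]
This proves Part~2 and completes the proof of Theorem~\ref{thm:main}.

\end{document}
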